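# A Dissipation Barrier for Explicit Discretizations of the Accelerated Gradient ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which explicit discretizations of Nesterov's ODE keep its accelerated rate on smooth convex functions. Consider a Runge–Kutta–Nyström-type scheme with step size $h$ and $s$ gradient evaluations per step. Its numerical dissipation $\gamma$ is defined by the factor $1-\gamma h^2\lambda+\cdots$ by which a frictionless step contracts phase area at curvature $\lambda$. We prove that if $\gamma<1/(2s)$, the worst-case error over all dimensions grows exponentially for every fixed $h$, and is $\Omega(1/(N\log N))$ after $N$ steps even if $h$ is tuned to $N$. Every symplectic scheme of this type, and every one of order at least two, has $\gamma=0$. The threshold is sharp: the accelerated discretization of Suh, Roh, and Ryu lies exactly on it. The proof rests on an inequality, derived from the matrix-tree theorem, that holds for all gradient methods with predetermined coefficients. Finally, we show that symplectic Euler with a small constant step does attain $\mathcal O(1/k^2)$ when the Hessian is also Lipschitz.

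## 1. Introduction

Continuous-time models explain acceleration through short energy arguments, but an algorithm needs a discretization. A prominent proposal is to use a symplectic integrator, which respects the mechanics of the ODE, or a high-order integrator, which follows it closely. Neither has produced an $\mathcal O(1/k^2)$ rate from the accelerated gradient ODE under smoothness and convexity alone. Suh, Roh, and Ryu (2022) obtained this rate by modifying symplectic Euler in a dilated coordinate system, and asked how far such discretizations can go.

In this work, we show that some modification is unavoidable, and that theirs adds the least possible amount of damping. To be stable on smooth convex functions, an explicit integrator must contract phase area at a rate proportional to the curvature. The ODE has no such contraction, and neither does a symplectic scheme. Consequently, explicit symplectic and high-order discretizations with a constant step size beat the $\mathcal O(1/N)$ rate of gradient descent by at most a logarithmic factor.

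We do not construct a hard function for each scheme. Instead, we prove one inequality that bounds the worst case of a method on convex functions from below in terms of its behavior on quadratics.

### 1.1 Preliminaries and notation

A differentiable $f\colon\mathbb R^d\to\mathbb R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. Throughout, $f$ is $L$-smooth and convex, with a minimizer $x_\star$ and minimum $f_\star$. Hence $\|\nabla f(x)\|^2\le 2L(f(x)-f_\star)$. The accelerated gradient method (AGM) ODE is
$$0=\ddot X+\frac rt\dot X+\nabla f(X),\qquad \dot X(0)=0 .$$
Write $a_+=\max(a,0)$ and $\log^+=(\log)_+$. The positive constants $c,C$ may change from line to line.

**Fixed-step methods.** A fixed-step method with $n$ gradient evaluations computes
$$y_i=y_0-\sum_{j<i}H_{ij}\nabla f(y_j),\qquad i=1,\dots,n,$$
and outputs $y_n$. The real numbers $H_{ij}$ are arbitrary but do not depend on $f$. The *worst-case error* is
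$$\mathcal E=\sup\frac{f(y_n)-f_\star}{L\|y_0-x_\star\|^2},$$
where the supremum is over all dimensions, all $f$, and all $y_0\ne x_\star$. The *residual polynomial* $p$ is defined by $y_n=p(\lambda)y_0$ for $f(x)=\lambda x^2/2$.

We use the standard bound
$$\mathcal E\ge\frac1{4(1+LP)},\qquad P=\max_i\Big|\sum_{j<i}H_{ij}\Big|. \tag{1}$$
To see it, let $L=1$, $y_0=1$, and $\sigma=1/(2+2P)$. Take the Huber function equal to $\sigma x-\sigma^2/2$ for $x\ge\sigma$. All iterates stay in this region, and $f(y_n)\ge\sigma/2$.

**Explicit steps.** An explicit step of size $h>0$ with $s$ stages maps $(x,v)$ to $(x^+,v^+)$ by
$$\begin{aligned}
Y_i&=x+hc_iv-h^2\sum_{j<i}a_{ij}\nabla f(Y_j),\qquad i=1,\dots,s,\\
x^+&=x+h\alpha v-h^2\sum_i\bar b_i\nabla f(Y_i),\\
v^+&=\beta v-h\sum_ib_i\nabla f(Y_i).
\end{aligned}\tag{2}$$
Write $\kappa=\sum_ib_i$. The coefficients may have either sign. A sequence of such steps started with $v_0=0$ is a fixed-step method.

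Friction is linear in $v$, so it can be absorbed into the coefficients. Thus (2) includes explicit Runge–Kutta, Nyström, and splitting methods. It also includes these methods in dilated coordinates $W=t^a(X-X_c)$, whenever the resulting algorithm does not depend on $X_c$.

The AGM ODE preserves the form $t^r\,dX\wedge d\dot X$. Accordingly, a step is *symplectic* if it multiplies $dx\wedge dv$ by a factor independent of $f$. Taking $f=0$ shows that this factor is $\beta$.

### 1.2 Prior work

Su, Boyd, and Candès (2016) derived the AGM ODE from the method of Nesterov (1983). Betancourt, Jordan, and Wilson (2018) proposed symplectic integration for optimization, and França, Jordan, and Vidal (2021) and Muehlebach and Jordan (2021) developed it through backward error analysis. Zhang et al. (2018) obtained acceleration with Runge–Kutta methods under higher-order smoothness assumptions. Shi et al. (2019) obtained $\mathcal O(1/k^2)$ by discretizing a different ODE, which already contains Hessian damping. Suh, Roh, and Ryu (2022) obtained it from the AGM ODE itself.

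The closest negative results concern the heavy ball method. Goujaud, Taylor, and Dieuleveut (2025) used cycles to show that constant parameters cannot accelerate it on smooth strongly convex functions. Ma and Zhang (2026) ruled out $\mathcal O(1/N^2)$ for predetermined schedules with nonnegative step sizes and momenta in $[0,1)$. Bou-Rabee (2026) proved non-acceleration for standard splittings of kinetic Langevin dynamics. Pasechnyuk-Vilensky and Takáč (2026) proved a "half-step rule" for families of heavy ball discretizations on strongly convex functions. That rule is the closest antecedent of the case $s=1$ of our threshold.

On the positive side, Orvieto (2026) used corrected Verlet energies to accelerate the heavy ball method on strongly convex functions with additional regularity.

Our separation argument is the duality behind performance estimation (Drori and Teboulle, 2014; Taylor, Hendrickx, and Glineur, 2017). The resulting multipliers are time-varying analogs of Zames–Falb multipliers, whose phases are known to be limited in the time-invariant case (Zhang, Carrasco, and Heath, 2022). Lemma 2.4 is a version of a known majorization for matrix phases (Wang et al., 2020).

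### 1.3 Contribution

The main contribution is a sharp lower bound on the numerical dissipation that an explicit discretization needs (Theorems 3.2 and 4.1). It allows any number of stages and any order. It also allows negative coefficients, which splitting methods of order above two must have. It answers negatively the question of whether explicit symplectic discretizations of the form (2) with a constant step size accelerate on smooth convex functions. Corollary 3.3 treats variable steps of size $\mathcal O(1/\sqrt L)$ under a regularity condition.

The main tool, Theorem 2.1, assumes nothing about the structure or memory of a fixed-step method. Its new ingredient is a count of the extreme phases of an arbitrary multiplier by means of spanning trees.

Theorem 5.1 complements the barrier. It shows that the $\Omega(1/(N\log N))$ bound is tight up to the logarithm, and that a Lipschitz Hessian removes the obstruction for symplectic Euler.

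## 2. A stability inequality for all fixed-step methods

Consider any fixed-step method. Set $q(z)=z\,p(Lz)$ and $M=\sqrt{2\mathcal E}$. Every run satisfies
$$\|\nabla f(y_n)\|\le ML\|y_0-x_\star\|. \tag{3}$$
Applied to quadratics, (3) says that $|q|\le M$ on $[0,1]$. We show that general convex functions also restrict $q$ off the real axis. Define
$$I(\theta)=\int_0^\infty\log^+\left|\frac1M\,q\!\left(\frac{\rho e^{i\theta}}{1+\rho e^{i\theta}}\right)\right|\frac{d\rho}\rho .$$
The integral runs over the circular arc from $0$ to $1$ that leaves the real axis at angle $\theta$.

**Theorem 2.1.** *Every fixed-step method with $n$ gradient evaluations satisfies*
$$\frac{I(\theta)}\theta+\int_0^\theta\frac{I(\varphi)}{\varphi^2}\,d\varphi\le2(n+1)\tan\theta,\qquad 0<\theta\le\frac\pi4 .$$

By scaling, assume $L=1$ in the proof. Regard $H$ as a strictly lower triangular matrix indexed by $0,\dots,n$. Fix $w\in\mathbb C$ with $|w|>M$, and define
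$$A=\mathbf I+H-\frac1w\mathbf 1e_n^{\mathsf T}.$$
This matrix describes the method with its last gradient fed back as the starting point, $y_0=\nabla f(y_n)/w$.

### 2.1 From convexity to a weighted digraph

Consider the complete digraph on $\{\star,0,\dots,n\}$. Arc weights $\nu_{ji}$ are *balanced* if $\sum_i\nu_{ji}=\sum_i\nu_{ij}$ at every vertex $j$. Their *reduced Laplacian* is the real matrix $\Lambda$ given by
$$(\Lambda u)_j=\sum_{i\ne j}\nu_{ji}(u_j-u_i),\qquad j=0,\dots,n,\qquad u_\star=0 .$$

**Lemma 2.2.** *There are positive balanced weights such that $\Lambda A$ has positive definite Hermitian part.*

*Proof.* For $g\in\mathbb C^{n+1}$, put $u=-Ag$ and $g_\star=u_\star=0$. For each simple directed cycle $\mathcal C$, define
$$F_{\mathcal C}(g)=\sum_{(j\to i)\in\mathcal C}\operatorname{Re}\,\bar g_j(u_j-u_i).$$
This is a Hermitian form, so it is a linear function of $gg^*$. We claim that no $G\succeq0$ of trace one has $F_{\mathcal C}(G)\ge0$ for all $\mathcal C$.

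Otherwise, factor $G$ to obtain vectors $g_j\in\mathbb C^{n+1}\cong\mathbb R^{2n+2}$, not all zero, and vectors $u_j=-\sum_iA_{ji}g_i$. The pairs $(u_j,g_j)$, together with $(0,0)$, are cyclically monotone. Every cyclically monotone set lies in the subdifferential of a closed proper convex function (Rockafellar, 1970, Theorem 24.8). The Moreau envelope $f$ of that function is $1$-smooth and convex, is minimized at $0$, and satisfies $\nabla f(u_j+g_j)=g_j$.

Hence $y_j=u_j+g_j$ is the run of the method on $f$ from $y_0=g_n/w$. By (3), $\|g_n\|\le M\|g_n\|/|w|$, so $y_0=0$. A run started at a minimizer has all gradients zero, which is a contradiction.

By compactness and the minimax theorem, some convex combination of the $F_{\mathcal C}$ is negative definite. Perturb it so that every cycle has positive weight, and let $\nu_{ji}$ be the total weight of the cycles using the arc $j\to i$. These weights are positive and balanced. The combination equals $-\operatorname{Re}\,g^*\Lambda Ag$. ∎

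### 2.2 Counting phases with spanning trees

Write $\Lambda=S+\Omega$, with $S$ symmetric and $\Omega$ antisymmetric. By balance, $S$ is the reduced Laplacian of the weights $\bar\nu_{ji}=(\nu_{ji}+\nu_{ij})/2$, so $S\succ0$.

The eigenvalues of $S^{-1/2}\Omega S^{-1/2}$ are $i\mu_1,\dots,i\mu_{n+1}$, where the real numbers $\mu_1\ge\dots\ge\mu_{n+1}$ are symmetric about zero. Put $\chi_j=\pi/2-\arctan\mu_j$.

**Lemma 2.3.** *For $0<\theta\le\pi/4$,*
$$\sum_j\log^+\frac\theta{\chi_j}\le\frac{n+1}\pi\tan\theta .$$

*Proof.* Let $\eta\in\mathbb C$. By balance, $S+\eta\Omega$ is the reduced Laplacian of the weights $\bar\nu_{ji}(1+\eta\sigma_{ji})$, where
$$\sigma_{ji}=\frac{\nu_{ji}-\nu_{ij}}{\nu_{ji}+\nu_{ij}}\in[-1,1].$$
The directed matrix-tree theorem (Tutte, 1948) states that the determinant of a reduced Laplacian is the sum, over spanning trees oriented toward $\star$, of the product of the arc weights. Each tree has $n+1$ arcs. Comparing with $\eta=0$ tree by tree gives
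$$\prod_j|1+i\eta\mu_j|=\frac{|\det(S+\eta\Omega)|}{\det S}\le\max\big(|1+\eta|,|1-\eta|\big)^{n+1}.$$
Take logarithms and average over the circle $|\eta|=\rho\le1$. By Jensen's formula,
$$\begin{aligned}
2\sum_{\mu_j>0}\log^+(\rho\mu_j)&\le\frac{n+1}\pi\int_{-\pi/2}^{\pi/2}\log|1+\rho e^{i\varphi}|\,d\varphi\\
&=\frac{2(n+1)}\pi\Big(\rho-\frac{\rho^3}{9}+\frac{\rho^5}{25}-\cdots\Big)\le\frac{2(n+1)\rho}\pi .
\end{aligned}$$
Set $\rho=\tan\theta$. If $\chi_j<\theta$, then $\theta/\chi_j\le\tan\theta/\tan\chi_j=\rho\mu_j$, and the claim follows. ∎

### 2.3 From phases to the residual polynomial

Let $z=t/(1+t)$. Since $\det(\mathbf I+zH)=1$ and $p(z)=e_n^{\mathsf T}(\mathbf I+zH)^{-1}\mathbf 1$,
$$\det(\mathbf I+tA)=(1+t)^{n+1}\big(1-q(z)/w\big).$$
Let $t_1,t_2,\dots$ be the roots of this polynomial in the open upper half-plane, counted with multiplicity. Order them so that their arguments satisfy $\theta_1\le\theta_2\le\cdots$.

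**Lemma 2.4.** *For each $k$ up to the number of these roots, $\sum_{j\le k}\theta_j\ge\sum_{j\le k}\chi_j$.*

*Proof.* By Schur triangularization, there is an $(n+1)\times k$ matrix $V$ of full rank with $AV=VU$, where $U$ has eigenvalues $-1/t_1,\dots,-1/t_k$. Change the basis so that $V^*SV=\mathbf I$. For $a\ge0$, the matrix
$$Z(a)=V^*(\Lambda+a\Lambda A)V=Z(0)(\mathbf I+aU)$$
has positive definite Hermitian part by Lemma 2.2. Its eigenvalues therefore lie in the open right half-plane.

The sum $\Theta(a)$ of their principal arguments is a continuous branch of $\arg\det Z(a)$, so
$$\Theta(0)+\sum_{j\le k}\arg(1-a/t_j)=\Theta(a)<\frac{k\pi}2 .$$
As $a\to\infty$, $\arg(1-a/t_j)\to\pi-\theta_j$. Hence $\sum_{j\le k}\theta_j\ge k\pi/2+\Theta(0)$.

Finally, $Z(0)=\mathbf I+V^*\Omega V$. Cauchy interlacing and the symmetry of the $\mu_j$ give $\Theta(0)\ge-\sum_{j\le k}\arctan\mu_j$. ∎

*Proof of Theorem 2.1.* Lemma 2.4 gives, for every $\varphi$,
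$$\sum_j(\varphi-\theta_j)_+=\max_{k\ge0}\Big(k\varphi-\sum_{j\le k}\theta_j\Big)\le\sum_j(\varphi-\chi_j)_+ .$$
For $a>0$, we have the identity
$$\frac{(\theta-a)_+}\theta+\int_0^\theta\frac{(\varphi-a)_+}{\varphi^2}\,d\varphi=\log^+\frac\theta a . \tag{4}$$
Together with Lemma 2.3, these yield
$$\sum_j\log^+\frac\theta{\theta_j(w)}\le\frac{n+1}\pi\tan\theta\qquad\text{whenever }|w|>M. \tag{5}$$

Let $Q(\zeta)=q(e^\zeta/(1+e^\zeta))$ and fix $M'>M$. On the strip $|\operatorname{Im}\zeta|\le\pi/2$, define
$$\psi=\log^+|Q/M'|=\operatorname*{avg}_{|w|=M'}\log|1-Q/w| .$$
Since $|q|\le M$ on $[0,1]$, the function $\psi$ vanishes near the real axis and for large $|\operatorname{Re}\zeta|$. Its distributional Laplacian is $2\pi$ times the averaged counting measure of the solutions of $Q=w$.

Integrate in $\operatorname{Re}\zeta$, and then twice in $\operatorname{Im}\zeta$. For $0\le\varphi<\pi/2$, we obtain
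$$\int_{\mathbb R}\psi(a+i\varphi)\,da=2\pi\operatorname*{avg}_{|w|=M'}\sum_j\big(\varphi-\theta_j(w)\big)_+ .$$
Now (4) and (5) prove the theorem with $M'$ in place of $M$. Let $M'\downarrow M$ and use monotone convergence. ∎

### 2.4 The cost of oscillation

Theorem 2.1 has a consequence that involves only real curvatures.

**Corollary 2.5.** *Suppose the residual polynomial of a fixed-step method alternates in sign at $m+1\ge2$ points of $[L/4,3L/4]$, with $|p|\ge a>0$ at each of them. Then*
$$\mathcal E\ge\frac{a^2}{128}\exp\Big(\frac{m^2}{900\,n}\Big).$$

*Proof outline.* The zeros make $\log|q|$ grow like $m\theta$ away from the real axis, while Theorem 2.1 allows only $\mathcal O(n\theta^2)$ above $\log M$. Compare the two at $\theta\asymp m/n$. The full proof is in Appendix A. ∎

For $r=3$ and $f(x)=\lambda x^2/2$, the AGM ODE gives
$$X(T)=\frac{2J_1(T\sqrt\lambda)}{T\sqrt\lambda}\,X(0),$$
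where $J_1$ is the Bessel function. For large $LT^2$, this factor alternates $m\asymp T\sqrt L$ times on $[L/4,3L/4]$, with amplitude $a\asymp(T\sqrt L)^{-3/2}$. Suppose a fixed-step method reproduces it to within $a/2$ and has $\mathcal E\le1$. Then
$$n\ge \frac{cLT^2}{\log(LT^2)},$$
whatever its memory and step sizes. An accelerated method can afford only $\mathcal O(T\sqrt L)$ evaluations.

## 3. The dissipation an integrator needs

Consider steps $k=0,\dots,N-1$ of the form (2), started with $v_0=0$, where $N\ge2$. Each step has its own coefficients and its own size $h_k\in[h_{\min},h_{\max}]$. Let $n$ be the total number of stages.

Call this integrator *$K$-regular* if:

- every step has at most $K$ stages, and all its coefficients have absolute value at most $K$;
- $\kappa_k\ge1/K$ for all $k$, and $\alpha_k,\beta_k\ge1/K$ for $k\ge1$.

Define the elapsed time
$$T=\sum_{k\ge1}h_k\sqrt{\alpha_k\kappa_k/\beta_k}.$$
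For a consistent step with little friction, the square root is close to $1$. Let $\mathcal J(\lambda)$ be the product of the determinants of steps $1,\dots,N-1$ on the one-dimensional function $\lambda x^2/2$. Thus $\mathcal J(\lambda)$ is the factor by which phase area changes.

### 3.1 Growth at complex curvature

We first bound $p$ from below by a discrete balance law for phase area.

**Lemma 3.1.** *There are $c,C$ depending only on $K$ such that, if $\operatorname{Im}\omega>0$ and $|\omega|h_{\max}\le c$, every $K$-regular integrator satisfies*
$$|p(\omega^2)|^2\ge c\,(h_{\min}\operatorname{Im}\omega)^2\,\mathcal J\big((\operatorname{Re}\omega)^2\big)\exp\big(2(1-C|\omega|h_{\max})\,T\operatorname{Im}\omega\big).$$

*Proof.* Run the recurrence over $\mathbb C$ with $\nabla f(Y)=\omega^2Y$ and $x_0=1$. Use the variables $\xi=(x,u)$, where $u=v/\omega$.

A step multiplies $\xi$ by a matrix $B(\zeta)$, where $\zeta=h\omega$. Its entries are real polynomials with degrees and coefficients bounded in terms of $K$, and
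$$B(\zeta)=\begin{pmatrix}1&\alpha\zeta\\-\kappa\zeta&\beta\end{pmatrix}+\mathcal O(\zeta^2).$$
In step $0$ we may set $\alpha=\beta=1$, since $v_0=0$. Writing $\zeta=a+iy$, we have
$$B(a)^{-1}B(\zeta)=\mathbf I+iy\begin{pmatrix}0&\alpha\\-\kappa/\beta&0\end{pmatrix}+\mathcal O(y|\zeta|).$$

Let $\mathcal A(\xi)=2\operatorname{Im}(x\bar u)$. A real matrix multiplies $\mathcal A$ by its determinant. Therefore,
$$\mathcal A(\xi^+)\ge\det B(a)\Big[\mathcal A(\xi)+2y(1-C|\zeta|)\Big(\alpha|u|^2+\frac\kappa\beta|x|^2\Big)\Big]. \tag{6}$$
Here $\det B(a)\ge c$, and $\det B(a)$ is the determinant of the step at curvature $(\operatorname{Re}\omega)^2$.

Since $\xi_0=(1,0)$, inequality (6) gives $\mathcal A(\xi_1)\ge ch_{\min}\operatorname{Im}\omega$. In the later steps, use
$$\alpha|u|^2+(\kappa/\beta)|x|^2\ge\sqrt{\alpha\kappa/\beta}\;\mathcal A(\xi).$$
It follows that $\mathcal A$ stays positive and
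$$\mathcal A(\xi_N)\ge c\,h_{\min}\operatorname{Im}\omega\;\mathcal J\big((\operatorname{Re}\omega)^2\big)\exp\big(2(1-C|\omega|h_{\max})T\operatorname{Im}\omega\big).$$

For the last step, (6) and $|u_N|\le C\|\xi_{N-1}\|$ also give $\mathcal A(\xi_N)\ge ch_{\min}\operatorname{Im}\omega\,|u_N|^2$. Since $\mathcal A(\xi_N)\le2|x_N||u_N|$, we conclude that $|x_N|^2\ge ch_{\min}\operatorname{Im}\omega\,\mathcal A(\xi_N)$. ∎

### 3.2 The dissipation barrier

Suppose $\mathcal J(\lambda)\approx e^{-\delta-\Gamma\lambda}$, where $\delta$ is the total friction and $\Gamma$ is the total numerical dissipation. The next theorem identifies the critical value of $\Gamma$ as $T^2/(2n)$.

**Theorem 3.2.** *For every $K\ge1$ and $\varepsilon\in(0,1)$, there are $c>0$ and $N_0$ with the following property. Consider a $K$-regular integrator with $N\ge N_0$ steps. Let $0<\ell\le c\min(L,h_{\max}^{-2})$ and $\delta\ge0$, and suppose*
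$$\mathcal J(\lambda)\ge\exp\Big(-\delta-(1-\varepsilon)\frac{T^2}{2n}\lambda\Big)\qquad\text{for }0\le\lambda\le\ell .$$
*Then*
$$\mathcal E\ge c\,\frac{(\ell h_{\min})^4}{L^2}\exp\Big(c\,\frac{\ell T^2}n-\delta\Big).$$

*Proof.* Assume $L=1$. For $0<\eta\le a\le1$, define
$$\psi_\eta(a)=\Big(\tfrac12(a-\eta)^2-2\eta\log(1/\eta)\Big)_+ .$$
By dominated convergence, we can fix $\eta$, depending only on $\varepsilon$, such that
$$\psi_\eta(1)+\int_\eta^1\frac{\psi_\eta(a)}{a^2}\,da\ge1-\frac\varepsilon2 . \tag{7}$$

Set
$$\theta=(1-\varepsilon)\frac{T\sqrt\ell}{2n},\qquad D=\theta T\sqrt\ell=(1-\varepsilon)\frac{\ell T^2}{2n}.$$
Since $N\le n\le KN$, we have $c_1h_{\min}\sqrt\ell\le\theta\le C_1h_{\max}\sqrt\ell$, with $c_1,C_1$ depending only on $K$ and $\varepsilon$. By choosing the constant $c$ in the theorem small, we can therefore make $\ell$, $h_{\max}\sqrt\ell$, and $\theta$ as small as we like.

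For $a,b\in[\eta,1]$, let $t=\ell b^2e^{ia\theta}$, and let $\omega$ be the principal square root of $t/(1+t)$. Then
$$\tfrac12b\sqrt\ell\le|\omega|\le b\sqrt\ell,\qquad 2\operatorname{Im}\omega=ab\theta\sqrt\ell\,\big(1+\mathcal O(\ell+\theta^2)\big).$$
Lemma 3.1 and the hypothesis on $\mathcal J$ now give
$$|q(\omega^2)|^2\ge c_2(\ell h_{\min})^4\exp\big(D(ab-b^2-\eta)-\delta\big),$$
where $c_2$ depends only on $K$ and $\varepsilon$.

Suppose, for contradiction, that $M^2\le c_2(\ell h_{\min})^4e^{\eta D-\delta}$. Then $2\log|q(\omega^2)/M|\ge D(ab-b^2-2\eta)$. Substituting $\rho=\ell b^2$ in the definition of $I$, we get
$$I(a\theta)\ge D\Big(\int_\eta^a(ab-b^2-2\eta)\frac{db}b\Big)_+\ge D\,\psi_\eta(a).$$
By (7) and Theorem 2.1,
$$2(n+1)\tan\theta\ge\Big(1-\frac\varepsilon2\Big)\frac D\theta=\frac{1-\varepsilon/2}{1-\varepsilon}\,2n\theta .$$
This is false for small $\theta$ and large $n$. Hence $2\mathcal E=M^2>c_2(\ell h_{\min})^4e^{\eta D-\delta}$. ∎

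### 3.3 Variable step sizes

**Corollary 3.3.** *For every $K\ge1$, there are $c>0$ and $N_0$ with the following property. Consider a $K$-regular integrator with $N\ge N_0$ steps, $\beta_k\le1$ for $k\ge1$, and $N^{-K}\le h_k\sqrt L\le K$ for all $k$. If $\delta\ge0$ and $\mathcal J\ge e^{-\delta}$ on $[0,L/K]$, then*
$$\mathcal E\ge\frac c{N(\delta+\log N)} .$$

*Proof.* Apply Theorem 3.2 with $\varepsilon=1/2$ and $\ell$ a small constant multiple of $L$. If $LT^2\ge CN(\delta+\log N)$ for a large enough $C$, it gives $\mathcal E\ge1$.

Otherwise, use (1). Under a constant unit gradient, $\beta_k\le1$ implies that all velocities are $\mathcal O(T+h_0)$. All displacements are therefore $\mathcal O((T+h_0)^2)$, so $LP\le C(1+LT^2)$. ∎

In this class, a rate $\mathcal O(N^{-1-a})$ with $a>0$ requires contracting phase area by a factor $\exp(-\Omega(N^a))$ at some curvature.

For a symplectic integrator, $\mathcal J\equiv\prod_{k\ge1}\beta_k$. If it preserves the form $t^r\,dX\wedge d\dot X$ of the AGM ODE at times $t_k=h_0+\dots+h_{k-1}$, then $\delta=r\log(t_N/t_1)=\mathcal O(\log N)$. Its error is thus $\Omega(1/(N\log N))$, even if it changes both its step size and its scheme at every step.

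## 4. Constant-step discretizations of the AGM ODE

With a constant step size and $t_k=kh$, the friction enters step $k$ through $hr/t_k=r/k$. We therefore define an *$s$-stage discretization of the AGM ODE* to be a sequence of $s$-stage steps (2), started with $v_0=0$, such that:

- the coefficients of step $k$ do not depend on $h$, and converge at rate $\mathcal O(1/k)$;
- $\alpha_k,\beta_k,\kappa_k\to1$, and $\beta_k\le1$ for large $k$.

The first few steps are arbitrary, so the singularity at $t=0$ may be handled in any way.

The limiting coefficients define a scheme for $\ddot X=-\nabla f(X)$. Its determinant on $\lambda x^2/2$ is $1-\gamma h^2\lambda+\mathcal O(h^4\lambda^2)$, where
$$\gamma=\sum_i\bar b_i+\sum_ib_ic_i-1 .$$
We call $\gamma$ the *numerical dissipation*.

If the steps are symplectic, their determinants do not depend on $\lambda$, so $\gamma=0$. If the limiting scheme has order at least two, then $\sum_i\bar b_i=\sum_ib_ic_i=1/2$, and again $\gamma=0$. Examples include symplectic Euler, Störmer–Verlet and its compositions, and the classical fourth-order Runge–Kutta method (Hairer, Lubich, and Wanner, 2006).

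Write $\mathcal E_N(h)$ for the worst-case error after $N$ steps of size $h$.

### 4.1 Discretizations with $\gamma<1/(2s)$

**Theorem 4.1.** *Consider an $s$-stage discretization of the AGM ODE with $\gamma<1/(2s)$.*

1. *For every $h>0$, there is $c_h>0$ such that $\mathcal E_N(h)\ge e^{c_hN}$ for all large $N$.*
2. *There is $c>0$, depending only on the discretization, such that for all large $N$,*
$$\inf_{h>0}\mathcal E_N(h)\ge\frac c{N\log N}.$$

*Proof.* Let $P_k$ and $V_k$ be the position and velocity obtained with $h=1$, $x_0=0$, and $\nabla f\equiv-1$. Then $V_{k+1}=\beta_kV_k+\kappa_k$.

For large $k$, we have $0<\beta_k\le1$ and $\kappa_k\ge1/2$. So $V_k$ increases by at least $1/2$ while it is nonpositive, and it stays positive once it is positive. Since $\beta_k\to1$, it follows that $V_k\to\infty$, and hence $P_k\to\infty$. Also $V_k=\mathcal O(k)$, so all stage points of step $k$ are $\mathcal O(k^2)$. With $\sigma=Lh^2$, the bound (1) gives
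$$\mathcal E_N(h)\ge\frac c{1+\sigma N^2}. \tag{8}$$

Fix a large $k_0$, and merge the first $k_0$ steps into one. The merged step has $\kappa=V_{k_0}\ge1$. The resulting integrator is $K$-regular with $K$ independent of $h$ and $N$. It has $n=sN$ and $T=hN(1+o(1))$.

Choose $\gamma'$ with $\gamma<\gamma'<1/(2s)$. For bounded $h^2\lambda$, the determinant of step $k$ is $1-\gamma h^2\lambda+\mathcal O(h^4\lambda^2+1/k)$. Therefore,
$$\mathcal J(\lambda)\ge N^{-C}e^{-\gamma'Nh^2\lambda}\qquad\text{for }0\le h^2\lambda\le c .$$
Since $T^2/(2n)=(1+o(1))Nh^2/(2s)$, Theorem 3.2 applies with a fixed $\varepsilon$, with $\delta=C\log N$, and with $\ell=c\min(L,h^{-2})$. For large $N$, uniformly in $h$, it gives
$$\mathcal E_N(h)\ge N^{-C}\min(\sigma,1/\sigma)^2\exp\big(cN\min(\sigma,1)\big). \tag{9}$$
This proves the first claim.

For the second claim, take $C_0$ large and consider three cases.

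- If $\sigma\le C_0(\log N)/N$, use (8).
- If $C_0(\log N)/N\le\sigma\le N^5$, then (9) gives $\mathcal E_N(h)\ge1$.
- If $\sigma\ge N^5$, note that $|q''(0)|=2\sigma P_N$. Since $|q|\le M$ on $[0,1]$, Markov's inequality for polynomials gives $|q''(0)|\le4(n+1)^4M$. So again $\mathcal E_N(h)\ge1$ for large $N$. ∎

### 4.2 Discretizations with $\gamma=1/(2s)$

**Proposition 4.2.** *For every $s\ge1$, there is an $s$-stage discretization of the AGM ODE with $\gamma=1/(2s)$ such that $\mathcal E_N(h)\le4/(Lh^2N^2)$ whenever $Lh^2\le1/2$.*

*Proof.* Write $g_k=\nabla f(x_k)$. The method of Suh, Roh, and Ryu (2022) starts from $z_0=x_0$ and iterates
$$z_{k+1}=z_k-\frac{kh^2}2g_k,\qquad x_{k+1}=\frac{k^2}{(k+1)^2}\Big(x_k-\frac{h^2}2g_k\Big)+\frac{2k+1}{(k+1)^2}z_{k+1}.$$
With $hv_k=2(z_k-x_k)/(k+1)$, this is (2) with $s=1$, $c_1=0$, and
$$\alpha=\frac{2k+1}{2k+2},\quad\beta=\frac{k^2}{(k+1)(k+2)},\quad\bar b_1=\frac{3k^2+k}{2(k+1)^2},\quad b_1=\frac{k^2(k-1)}{(k+1)^2(k+2)} .$$
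Thus $\gamma=1/2$.

Their Theorem 5.1 states that, for $Lh^2\le2$,
$$f\Big(x_k-\frac{h^2}2g_k\Big)-f_\star\le\frac{2\|x_0-x_\star\|^2}{h^2k^2}.$$
By convexity and $\|g_k\|^2\le2L(f(x_k)-f_\star)$, the left side is at least $(1-Lh^2)(f(x_k)-f_\star)$. This proves the case $s=1$.

For general $s$, group $s$ steps of size $h/s$ into one step. The limiting determinant is $(1-h^2\lambda/(2s^2))^s$, so $\gamma=1/(2s)$. The error bound is unchanged. ∎

## 5. Symplectic Euler under additional smoothness

We now show that the barrier depends on the possible roughness of the Hessian. Consider
$$x_{k+1}=x_k+\frac k{k+5}(x_k-x_{k-1})-h^2\nabla f(x_k),\qquad x_{-1}=x_0 . \tag{10}$$
Each step rescales the velocity and then applies symplectic Euler. This is a symplectic one-stage discretization of the AGM ODE with $r=5$.

For $\tau\in[0,1]$, consider the condition
$$f(y)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle+L_\tau\|y-x\|^{2+\tau}\quad\text{for all }x,y. \tag{11}$$
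Every $L$-smooth convex function satisfies (11) with $\tau=0$ and $L_0=L$. For $\tau>0$, it holds if $\nabla^2f$ is $\tau$-Hölder with constant $L_\tau$, by the error formula for the trapezoidal rule.

**Theorem 5.1.** *There are absolute constants $c,C$ with the following property. Let $f$ be $L$-smooth and convex and satisfy (11), and let $\|x_0-x_\star\|\le R$. If $h^2(L+L_\tau R^\tau N^{1-\tau})\le c$, then (10) satisfies*
$$f(x_k)-f_\star\le\frac{CR^2}{h^2k^2},\qquad 1\le k\le N .$$

*Proof outline.* We discretize a Lyapunov function of the type used by Attouch et al. (2018) and recovered from dilated coordinates by Suh, Roh, and Ryu (2022). As in Orvieto (2026), we correct the mechanical energy so that its one-step defect is the trapezoidal error. The friction in excess of $3/t$ absorbs this defect. The full proof is in Appendix B. ∎

For $\tau=1$, the step size does not depend on $N$, and the rate $\mathcal O(1/k^2)$ holds for all $k$. For $\tau=0$, we get $\inf_h\mathcal E_N(h)=\mathcal O(1/N)$, which matches Theorem 4.1 up to the logarithm.

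### 5.1 Discussion

**The semi-second-order term.** The method of Suh, Roh, and Ryu is modeled on symplectic Euler but is not symplectic. Its second-order update of the dilated coordinate produces the gradient step $-\frac{h^2}2\nabla f$, which raises $\gamma$ from $0$ to $1/2$. By Theorem 4.1, replacing this coefficient $1/2$ by any smaller number makes the worst-case error grow exponentially, for every step size.

**Why an integrator of Hessian damping can accelerate.** Hessian damping contracts phase area at a rate proportional to the curvature. The ODE used by Shi et al. (2019) therefore supplies the dissipation itself, and there is no conflict with our results.

**Limitations.** Our lower bounds concern explicit methods with predetermined coefficients. They do not cover implicit or adaptive methods, or the expected error of randomized ones. The hard function may depend on $N$, and the proof uses dimension $2n+2$. The condition $\gamma\ge1/(2s)$ is necessary and attained, but we do not claim that it is sufficient for every scheme. Corollary 3.3 does not exclude acceleration when the total friction is of order $N$, or when the steps are unbounded or irregular.

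## 6. Conclusion

We proved an inequality relating the worst case of any fixed-step method on smooth convex functions to its residual polynomial. It implies that explicit symplectic and high-order discretizations of the AGM ODE of the form (2), with a constant step size, improve on the rate of gradient descent by at most a logarithm. It also determines the least numerical dissipation that permits acceleration.

Several questions remain. The logarithm in Theorem 4.1 may be removable. We do not know whether the rate $N^{-1-\tau}$ given by Theorem 5.1 is optimal for symplectic schemes when $0<\tau<1$. A converse to Theorem 2.1 would tell us which methods for quadratics extend to general convex functions.

## A. Proof of Corollary 2.5

Let $Q(\zeta)=q(e^\zeta/(1+e^\zeta))$ and $\psi=\log^+|Q/M|$. The alternation points correspond to $m+1$ points of $(-2,2)$ at which $|Q|\ge a/4$. In particular, $D=\log(8M/a)$ is positive. Also $m\le\deg p\le n$.

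Divide $[-2,2)$ into $J=\lceil600n/m\rceil$ half-open intervals of length $d=4/J$. Suppose the $j$th interval contains $m_j\ge1$ of the points, and let $\zeta_j$ be one of them. Then $Q$ has at least $m_j-1$ zeros within distance $d$ of $\zeta_j$.

By Jensen's formula, the mean of $\psi$ over any circle centered at $\zeta_j$ with radius in $[2d,3d]$ is at least
$$\log\frac a{4M}+(m_j-1)\log2=m_j\log2-D .$$
The corresponding annuli have area $5\pi d^2$. They lie in $|\operatorname{Im}\zeta|\le3d$ and cover each point at most seven times.

Theorem 2.1 gives $I(\theta)\le3(n+1)\theta^2$ for $0<\theta\le\pi/4$, and $\psi$ is symmetric about the real axis. Hence
$$5\pi d^2(m\log2-JD)\le14\int_0^{3d}I(\theta)\,d\theta\le378(n+1)d^3 .$$
It follows that
$$m\log2-JD\le\frac{100(n+1)}J\le\frac m3 .$$
Since $J\le601n/m$, we get $2D\ge m^2/(900n)$. Finally, $\mathcal E=M^2/2=a^2e^{2D}/128$. ∎

## B. Proof of Theorem 5.1

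Assume $x_\star=0$ and $f_\star=0$. All implied constants below are absolute. Write
$$g_k=\nabla f(x_k),\quad d_k=x_k-x_{k-1},\quad\beta_k=\frac k{k+5},\quad\eta=h\sqrt L\le1,$$
and let $S_k=\|d_k\|^2+h^2f(x_k)$. Then
$$d_{k+1}=\beta_kd_k-h^2g_k,\qquad\|h^2g_k\|\le\eta\sqrt{2S_k}.$$
Define
$$E_k=\tfrac12\|d_k\|^2+h^2f(x_k)-\tfrac{h^2}2\langle g_k,d_k\rangle,\qquad G_k=k\langle x_k,d_k\rangle+2\|x_k\|^2,$$
and $\Phi_k=k^2E_k+3G_k$. Completing the square shows that, for small $\eta$,
$$\Phi_k=\tfrac12\|kd_k+3x_k\|^2+\tfrac32\|x_k\|^2+k^2h^2f(x_k)+\mathcal O(\eta)k^2S_k\ge c_1k^2S_k . \tag{12}$$

By (11) and the recurrence for $d_{k+1}$,
$$E_{k+1}-E_k\le-\frac{1-\beta_k^2}2\|d_k\|^2+\frac{1-\beta_k}2h^2\langle g_k,d_k\rangle+h^2L_\tau\|d_{k+1}\|^{2+\tau}.$$
Direct expansion and convexity give
$$\begin{aligned}
G_{k+1}-G_k&=(k+3)\|d_{k+1}\|^2-(k+5)h^2\langle g_k,x_k\rangle\\
&\le(k+3)\|d_{k+1}\|^2-(k+5)h^2f(x_k).
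\end{aligned}$$

For $k\ge1$, we have $\|d_{k+1}\|^2=\|d_k\|^2+\mathcal O(\eta+1/k)S_k$. Substitute these bounds into
$$\Phi_{k+1}-\Phi_k=(k+1)^2(E_{k+1}-E_k)+(2k+1)E_k+3(G_{k+1}-G_k).$$
The leading coefficient of $k\|d_k\|^2$ is $-5+1+3=-1$. The leading coefficient of $kh^2f(x_k)$ is $2-3=-1$. Thus
$$\Phi_{k+1}-\Phi_k\le-kS_k\Big[1-C_1\Big(\eta+\frac1k+h^2L_\tau kS_k^{\tau/2}\Big)\Big]. \tag{13}$$

Fix an integer $k_0\ge3C_1$. Since $\|h^2g_k\|\le\|x_k\|$, the recurrence (10) gives $\|x_k\|=\mathcal O(R)$ for $k\le k_0$. This proves the claim for these $k$, and it gives $\Phi_{k_0}\le C_2R^2$.

Now suppose $k_0\le k<N$ and $\Phi_k\le C_2R^2$. By (12), $S_k\le C_3R^2/k^2$, so
$$h^2L_\tau kS_k^{\tau/2}\le C_4h^2L_\tau R^\tau N^{1-\tau}.$$
If the constant $c$ in the theorem is small enough, the bracket in (13) is nonnegative, and $\Phi_{k+1}\le\Phi_k$. By induction, $\Phi_k\le C_2R^2$ for $k_0\le k\le N$. Then (12) gives $h^2f(x_k)\le C_3R^2/k^2$. ∎
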